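# Identifiability of Pure Additive Models: A Corrected Statement and a Proof Without Induction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pure additive model requires each interaction to be orthogonal to every function of a proper subset of its variables. The main theorem of pureGAM (Sun et al., KDD 2022) asserts that the best such model of any order $k$ is unique when the feature density is "grid-closed". That statement is false, so it cannot be proved as printed. We prove its entire conclusion, for every $k$ and including existence, under a corrected hypothesis. The hypothesis is weaker than that of Stone's lemma, on which the original proof relies, and weaker than that of its extension by Chastaing, Gamboa and Prieur. The proof selects one component and applies Pythagoras' theorem once. We also show that positivity of the density on a product set gives uniqueness for $k\le 2$, but not for $k=3$.

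## KEYWORDS

Generalized Additive Model; Identifiability; Hierarchical Orthogonality; Functional ANOVA

**Table 1: What each hypothesis guarantees**

| Hypothesis on the density | Best pure model of order $k$ |
|---|---|
| Grid-closed | Can be non-unique, for every $k$ |
| Anchored (Definition 3) | Exists and is unique, for every $k$ |
| Positive exactly on a product set | At most one if $k\le2$; can be non-unique if $3\le k<p$; may not exist |
| Gaussian, or uniform on the standard simplex | At most one, for every $k$ |

## 1 INTRODUCTION

An additive model with interactions writes a prediction from $p$ features as a sum of components $f_u(x_u)$, each involving at most $k$ of them. Users interpret the components one at a time, which makes sense only if the fitting problem determines them. To this end, Sun et al. [11] constrain each component to be *pure*. Their Theorem 3.1 states that the constrained least-squares problem has a unique solution for every $k$ if the density is grid-closed.

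However, the uniform density on two squares refutes this statement (Example 1). Any proof must therefore change the hypothesis. We keep the conclusion and assume instead that the density is *anchored*. Table 1 summarizes the results, which have three features.

**Simplicity.** The shortest earlier proof we know is that of Stone [10], as extended in [2]. It removes components one at a time and bounds an angle at each step. We look only at the component that maximizes $t^{|u|}\|f_u\|$ for a large $t$. The components above it are negligible, and all the others become orthogonal to it after a change of density. The complete argument is in Appendix A.1.

**Generality.** The proof in [11] invokes Stone's lemma, which assumes a density bounded above and away from zero on a box. Every such density is anchored, as is every density admitted in [2]. Categorical features and some non-rectangular supports are also covered.

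**Limits.** A natural alternative repair is to require the support to be a product set. This restores uniqueness for pairwise interactions but not for three-way interactions, so even full support does not rescue the original statement.

Our contributions are:

1. A proof of the corrected theorem without induction, whose stability constant is polynomial in $p$ (Theorem 3.1).
2. Uniqueness results for several non-anchored settings, including those used in [11] (Theorem 3.2).
3. Counterexamples to the printed theorem and to its full-support version (Example 1 and Theorem 3.3).

## 2 RELATED WORK

**Hierarchical orthogonality.** The closest results are Stone's Lemma 3.1 [10] and Lemma 1 of Chastaing, Gamboa and Prieur [2]. The latter assumes that the density $w$ and its marginals satisfy $w\ge c\,w_uw_{-u}$ for all $u$. For pure components indexed by a downward-closed family $\mathcal D$, it gives

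$$\Big\|\sum_{u\in\mathcal D} f_u\Big\|^2\ge(1-\sqrt{1-c})^{|\mathcal D|-1}\sum_{u\in\mathcal D}\|f_u\|^2. \tag{1}$$

The change of density in our Lemma A.1 comes from these works. Grid-closedness is due to Hooker [4].

**Other dependence conditions.** Il Idrissi et al. [5] obtain existence and uniqueness from conditions on the intersections of, and angles between, the marginal function spaces. We do not subsume their theorem. Ferrere et al. [3] construct Riesz bases of the component spaces under two-sided density bounds. Rahman [8] computes components using orthogonal polynomials. Kuskova et al. [6] prove that the model spaces are closed for three Gaussian features with one correlated pair.

**Borrowed techniques.** Anchoring is a Doeblin minorization of a conditional law. Choosing a weighted maximum is the standard diagonal-dominance argument from matrix theory. For $k=2$ we use the truncation behind Simons' theorem [9] on sums of two non-integrable variables. For $k=3$ we exploit the failure of that theorem for three variables (see also [12]). The construction combines additive secret sharing with a doubling series adapted from Puccetti et al. [7].

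## 3 APPROACH

### 3.1 Modeling

Let $X=(X_1,\dots,X_p)$ have density $w$ with respect to a product $dx$ of $\sigma$-finite measures, such as Lebesgue or counting measures. For $u\subseteq\{1,\dots,p\}$, write $-u$ for its complement, $w_u$ for the density of $X_u$, and $\mathbb E_u=\mathbb E[\,\cdot\mid X_u]$. The norm $\|\cdot\|$ is that of $L^2(w)$, and functions equal $w$-almost everywhere are identified. We assume that $m=\mathbb E[Y\mid X]$ lies in $L^2(w)$.

**Definition 1.** *A function $f_u\in L^2(w)$ of $x_u$ is **pure** if $\int f_uw_u\,dx_i=0$ almost everywhere for each $i\in u$.*

Equivalently, $\mathbb E_{u\setminus i}f_u=0$ for each $i\in u$. Hence the pure functions of $x_u$ form a closed subspace $V_u$.

Fix $1\le k\le p$, and let $\mathcal D_k$ consist of the sets of size at most $k$. The empty set carries the intercept. It may be omitted, as in [11], without affecting our three theorems. Let $V=\prod_{u\in\mathcal D_k}V_u$ be the Hilbert space of pure tuples, and put $Sf=\sum_uf_u$. Problem (4) of [11] is

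$$\operatorname*{minimize}_{f\in V}\ \|Sf-m\|^2. \tag{2}$$

**Definition 2** ([11, Definition 11]). *The density is **grid-closed** if, for each $x$ in its support and each proper subset $u$, the support contains some $y\neq x$ with $y_u=x_u$.*

**Example 1** (The printed theorem is false). Let $p\ge2$ and let $w$ be uniform on $[0,1]^p\cup[2,3]^p$. Any coordinate can be moved within its cube, so $w$ is grid-closed. Let $s=-1$ on $[0,1]$ and $s=1$ on $[2,3]$. Set

$$f_1=s(x_1),\qquad f_2=-s(x_2),$$

and let all other components be zero. Both functions have mean zero, so $f\in V$, and $Sf=0$ on the support. Adding any multiple of $f$ to a solution of (2) gives another solution. In particular, $m=0$ has infinitely many solutions for every $k$.

This is a familiar form of concurvity [1]. It also refutes Lemma A.4 of [11], which is attributed there to [4].

Definition 2 allows the replacement values $y_{-u}$ to depend on $x$. Our correction asks for one distribution of replacement values that serves every $x_u$.

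**Definition 3.** *The density is **anchored**, with constant $c\in(0,1]$, if for each $u\in\mathcal D_k$ there is a probability density $\rho_u$ in the variables $x_{-u}$ such that*

$$w(x)\ge c\,w_u(x_u)\,\rho_u(x_{-u})\quad\text{almost everywhere.}$$

**Theorem 3.1.** *Let $k$ be arbitrary and let $w$ be anchored. Then (2) has exactly one solution. Moreover, for all $f\in V$ and $v\in\mathcal D_k$,*

$$\|f_v\|\le\frac2{\sqrt c}\Big(\frac{3p}{\sqrt c}\Big)^{k-|v|}\|Sf\|. \tag{3}$$

Appendix A.1 contains the proof.

**Remark 1.** If $0<a\le w\le b$ on a box carrying $w$, take $\rho_u$ uniform and $c=a/b$. The same choice covers finite categorical tables with no empty cell. The hypothesis of [2] is the case $\rho_u=w_{-u}$, and anchoring is strictly weaker. For example, the uniform density on $[0,2]^2\setminus(1,2]^2$ is anchored with $c=1/2$ and $\rho_1,\rho_2$ uniform on $[0,1]$, although it vanishes on a square where $w_1w_2>0$.

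**Remark 2.** With the intercept included, pureness costs no accuracy, as claimed in [11, Remark 1]. The residual $r=m-Sf$ of a solution is orthogonal to each $V_u$. Suppose $u\in\mathcal D_k$ is minimal with $\mathbb E_ur\ne0$. Then $\mathbb E_ur$ is pure, so $\|\mathbb E_ur\|^2=\langle r,\mathbb E_ur\rangle=0$, a contradiction. Thus $r$ is orthogonal to every square-integrable function of at most $k$ features.

### 3.2 Uniqueness Without a Lower Bound

Call $w$ **weakly anchored** if the probability densities $\rho_u$ can be chosen so that $w>0$ almost everywhere on $\{w_u\rho_u>0\}$. This depends only on the set $\{w>0\}$. It holds with $\rho_u=w_{-u}$ whenever that set is a product.

**Theorem 3.2.** *Problem (2) has at most one solution in each of the following cases.*

*(a) The density is weakly anchored, $k$ is arbitrary, and the problem is restricted to bounded components.*

*(b) The density is weakly anchored and $k\le2$.*

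*(c) The density is a non-degenerate Gaussian or is uniform on $\{x\ge0:\sum_ix_i\le1\}$, and $k$ is arbitrary.*

The proof is in Appendix A.2. These cases correspond to the uses of the model in [11]. Its categorical components are bounded, as are its kernel smoothers when the kernel is nonnegative. Its real-data experiments take $k=2$, its numerical synthetic features are Gaussian, and its worked example is uniform on a triangle.

### 3.3 Analysis and Discussion

*3.3.1 Comparison of proofs.* The argument of [11] combines an inductive construction of pure representations, Hooker's independence lemma and Stone's lemma. Ours uses none of these. It works directly with the pure tuples over which (2) is posed, and needs only Fubini's theorem and elementary Hilbert space geometry.

Relative to [2, 10], we keep the change of density and eliminate both the induction and the angle estimate. This also avoids losing a constant factor for every component. For fixed $k$ and $c<1$, the bound on $\|f_v\|/\|Sf\|$ given by (1) is exponential in $p^k$, whereas (3) is $O(p^k)$. For fixed $p$ and $c$ close to $1$, the constant in (1) is better.

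*3.3.2 Full support is not enough.* Theorem 3.2(b) extends neither to existence nor to higher orders.

**Theorem 3.3.** *(a) For $p=2$ and $k=1$, there are a strictly positive density on $[0,\infty)^2$ and an $m\in L^2(w)$ for which (2) has no solution.*

*(b) Whenever $3\le k<p$, there is a strictly positive density on $[0,1]^p$ for which (2) with $m=0$ has infinitely many solutions.*

Both constructions are in Appendix A.3.

## CONCLUSION

Grid-closedness does not identify a pure additive model, and from order three onward neither does full support. Anchoring gives existence and uniqueness at every order, by an argument that examines a single component. The condition is sufficient, and we do not characterize all densities for which the conclusion holds.

## A PROOFS OF THEOREMS AND LEMMAS

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $f_u$ be pure, let $\rho$ be a probability density in $x_{-u}$, and put $q=w_u\rho$. Then $\|f_u\|_q=\|f_u\|$. If $g\in L^2(q)$ depends only on $x_v$ and $v\not\supseteq u$, then $\langle f_u,g\rangle_q=0$.*

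*Proof.* The $x_u$-marginal of $q$ is $w_u$, which gives the first claim. For the second, $f_ugq$ is integrable by Cauchy–Schwarz. Pick $i\in u\setminus v$ and integrate in $x_i$ first. Neither $g$ nor $\rho$ depends on $x_i$, and $\int f_uw_u\,dx_i=0$. □

*Proof of Theorem 3.1.* Let $f\in V$ and $t=3p/\sqrt c$. Choose $u\in\mathcal D_k$ to maximize $t^{|u|}\|f_u\|$. Write $Sf=G+R$, where $R=\sum_{v\supsetneq u}f_v$.

At most $p^j$ supersets $v$ of $u$ have $j$ additional elements, and each satisfies $\|f_v\|\le t^{-j}\|f_u\|$. Therefore

$$\|R\|\le\sum_{j\ge1}\Big(\frac{\sqrt c}3\Big)^j\|f_u\|\le\frac{\sqrt c}2\|f_u\|.$$

Let $q=w_u\rho_u$. Since $cq\le w$, all components lie in $L^2(q)$. By Lemma A.1, $f_u$ is orthogonal in $L^2(q)$ to every other term of $G$. Pythagoras' theorem gives

$$\|G\|\ge\sqrt c\,\|G\|_q\ge\sqrt c\,\|f_u\|.$$

Subtracting and using the choice of $u$, we obtain for every $v\in\mathcal D_k$

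$$\|Sf\|\ge\frac{\sqrt c}2\|f_u\|\ge\frac{\sqrt c}2\,t^{|v|-k}\|f_v\|.$$

This is (3). The bounded operator $S$ is thus bounded below, so it is injective with closed range. That range has a unique point nearest to $m$, whose unique preimage is the solution of (2). □

### A.2 Proof of Theorem 3.2

By strict convexity, two solutions have the same sum. Their difference is a pure tuple $f$ with $Sf=0$. Suppose $f\neq0$. Choose real-valued representatives, taking the null components to be identically zero.

For (a) and (b), let $u$ be maximal under inclusion with $f_u\ne0$, and put $q=w_u\rho_u$. Weak anchoring implies that $Sf=0$ holds $q$-almost everywhere.

**(a)** Bounded components lie in $L^2(q)$. Lemma A.1 gives $0=\langle f_u,Sf\rangle_q=\|f_u\|^2$, a contradiction.

**(b)** If $u=\emptyset$, then $Sf=f_\emptyset\neq0$, which is impossible. Otherwise, Fubini's theorem gives a value $z$ of $x_{-u}$ such that $Sf(x_u,z)=0$ for $w_u$-almost every $x_u$.

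If $|u|=1$, this makes $f_u$ constant, and a pure main effect that is constant is zero.

If $u=\{i,j\}$, it gives $f_u=\alpha(x_i)-\beta(x_j)$, where $\alpha,\beta$ are measurable but possibly not integrable. Let $\tau_n(y)=\max(-n,\min(y,n))$ and $h_n=\tau_n(\alpha)-\tau_n(\beta)$. Pureness gives $\langle f_u,h_n\rangle=0$. Since $|h_n|\le|f_u|$ and $h_n\to f_u$ almost everywhere, dominated convergence yields $\|f_u\|^2=0$, a contradiction.

**(c)** For both laws, $\mathbb E_v$ maps polynomials of degree at most $n$ to polynomials in $x_v$ of degree at most $n$. In the Gaussian case, this holds because $X_{-v}$ is an affine function of $X_v$ plus an independent Gaussian vector. On the simplex, it holds because $X_{-v}=(1-\sum_{i\in v}X_i)W$ with $W$ bounded and independent of $X_v$.

Let $\Pi_n$ be the orthogonal projection onto polynomials of degree at most $n$. Each $\mathbb E_v$ is self-adjoint and preserves the range of $\Pi_n$, so it commutes with $\Pi_n$. Hence $g_v=\Pi_nf_v$ is a pure polynomial in $x_v$. The polynomial $\sum_vg_v=\Pi_nSf$ vanishes on a set of positive Lebesgue measure, and therefore everywhere.

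If some $g_u$ is nonzero, take $u$ maximal. The density $q=w_uw_{-u}$ has finite moments of all orders, so Lemma A.1 gives $0=\langle g_u,\sum_vg_v\rangle_q=\|g_u\|^2$, a contradiction. Thus $\Pi_nf_v=0$ for all $n$ and $v$. Polynomials are dense in $L^2(w)$, by completeness of the Hermite polynomials or by Weierstrass' theorem. Hence $f=0$. □

### A.3 Proof of Theorem 3.3

**(a)** For integers $i,j\ge0$, let $w$ be proportional to $2^{-i}\mathbf 1\{i=j\}+4^{-i-j}$ on $[i,i+1)\times[j,j+1)$. The two marginals coincide. Let $\phi_n$ be the indicator of $[n,n+1)$ minus its mean.

The pure tuple $f=(\phi_n(x_1),-\phi_n(x_2))$ has squared norm of order $2^{-n}$. In contrast, $\|Sf\|^2$ is the probability that exactly one feature lies in $[n,n+1)$, which is $O(4^{-n})$. So $S$ is not bounded below.

By Theorem 3.2(b) with $m=0$, $S$ is injective. The open mapping theorem then shows that its range is not closed. For $m$ in the closure of the range but outside the range, the infimum in (2) is zero and is not attained.

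**(b)** It suffices to find a nonzero pure tuple with sum zero for $p=4$ and $k=3$. Larger $p$ and $k$ follow by appending independent uniform features and zero components.

Let $\mathcal A$ be the countable set of antisymmetric integer $4\times4$ matrices. For $a\in\mathcal A$ and distinct $i,j,l$, put $d_{ijl}=a_{ij}+a_{jl}+a_{li}$. Then, identically,

$$d_{123}-d_{124}+d_{134}-d_{234}=0. \tag{4}$$

*Step 1: A law on $\mathcal A$.* We construct a probability measure $\pi$, positive at every point of $\mathcal A$, such that

$$d_{ijl}\in L^2(\pi)\quad\text{and}\quad\mathbb E_\pi[d_{ijl}\mid a_{ij}]=0\qquad\text{for all distinct }i,j,l. \tag{5}$$

For a finite measure $\mu$ with all $d_{ijl}\in L^2(\mu)$, define

$$\Delta\mu(s)=\sum_{(i,j,l)}\int d_{ijl}\,\mathbf 1\{a_{ij}=s\}\,d\mu,\qquad s\in\mathbb Z,$$

where the sum runs over the 24 ordered triples of distinct indices. This sequence is absolutely summable, and exchanging $i$ and $j$ shows that it is odd. With $e_s=\mathbf 1_{\{s\}}-\mathbf 1_{\{-s\}}$, a point mass gives

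$$\Delta\delta_a=\sum_{i<j<l}d_{ijl}(a)\,\big(e_{a_{ij}}+e_{a_{jl}}+e_{a_{li}}\big).$$

For $r\in\mathbb Z$, let $b(r)\in\mathcal A$ have entries

$$a_{12}=1-2r,\qquad a_{23}=a_{24}=a_{31}=a_{41}=r,\qquad a_{34}=0.$$

Here $d_{123}=d_{124}=1$ and $d_{134}=d_{234}=0$, so $\Delta\delta_{b(r)}=4e_r-2e_{2r-1}$.

Given $s\in\mathbb Z$, set $r_0=s$ and $r_{n+1}=2r_n-1$, and let $\nu_s=\sum_{n\ge0}2^{-n-2}\delta_{b(r_n)}$. This measure has mass $1/2$, and all $|d_{ijl}|\le1$ on its support. By telescoping,

$$\Delta\nu_s=\sum_{n\ge0}\big(2^{-n}e_{r_n}-2^{-n-1}e_{r_{n+1}}\big)=e_s.$$

Now let $\mu_0(a)=2^{-\sum_{i<j}|a_{ij}|}$ and $h=\Delta\mu_0$, and put

$$\mu=\mu_0+\sum_{s:\,h(s)<0}|h(s)|\,\nu_s.$$

Since $h$ is absolutely summable, $\mu$ is finite and all $d_{ijl}\in L^2(\mu)$. Since $h$ is odd, $\Delta\mu=0$.

Average $\mu$ over all permutations of the four indices and normalize to obtain $\pi$. Relabeling does not change $\Delta$, so $\Delta\pi=0$. By symmetry the 24 terms of $\Delta\pi(s)$ are equal, so each vanishes. This proves (5).

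*Step 2: The features.* Partition the circle $\mathbb T=\mathbb R/\mathbb Z$ into intervals $I_s$ of positive length, indexed by $s\in\mathbb Z$. Draw $a\sim\pi$. Given $a$, and independently for the six pairs $i<j$, draw $(\theta_{ij},\theta_{ji})$ uniformly from

$$\{(y,z)\in\mathbb T^2:\ y+z\in I_{a_{ij}}\}.$$

Set $X_i=(\theta_{ij})_{j\ne i}\in\mathbb T^3$. Then $a_{ij}$ is a function of $(X_i,X_j)$, so $d_{ijl}$ is a function of $(X_i,X_j,X_l)$. The density of $X$ on $\mathbb T^{12}$ is $\pi(a)/\prod_{i<j}|I_{a_{ij}}|$, which is positive everywhere.

Given $a$, each single coordinate $\theta$ is uniform on $\mathbb T$. The four coordinates of $(X_i,X_j)$ other than $\theta_{ij},\theta_{ji}$ come from four other, distinct pairs. They are therefore conditionally independent of each other and of $(\theta_{ij},\theta_{ji})$. Thus the conditional law of $(X_i,X_j)$ given $a$ depends only on $a_{ij}$, and (5) gives

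$$\mathbb E[d_{ijl}\mid X_i,X_j]=\mathbb E[d_{ijl}\mid a_{ij}]=0.$$

Since $d_{ijl}$ is invariant under cyclic shifts of its indices, it is pure. It is nonzero because $\pi$ charges every matrix. The four signed terms of (4) therefore form a nonzero pure tuple with sum zero.

Finally, interleaving binary digits identifies $\mathbb T^3$ with $[0,1]$, up to null sets and preserving Lebesgue measure. Applying this map to each feature preserves pureness and gives a density on $[0,1]^4$ with a strictly positive version. Every multiple of the resulting tuple solves (2) for $m=0$. □
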